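# Existence Theorems for Nonconvex Variational Inequalities with Sharp Bounds on the Exceptional Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-step system of nonconvex variational inequalities of Moudafi and Petrot, with a right-hand side $f$, without assuming prox-regularity or monotonicity. For a Lipschitz mapping on any compact subset of $\mathbb R^n$, the vectors $f$ for which there is no solution fill a fraction $O(R^{-2})$ of any ball of radius $R$. This follows from a dimension-free Gaussian estimate for compact subsets of a separable Hilbert space, valid when the circulation of the mapping is controlled by the covariance. Outside the exceptional set, a best-response iteration converges from every starting point. We find the best constants for compact planar sets, and for gradient plus skew-adjoint linear mappings on compact sets. On compact subsets of $\mathbb R^n$, the two-step projection method converges, for arbitrary step sizes, outside a fraction $O(R^{-1})$. For $n\ge2$, neither exponent can be improved in general.

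## 1. Introduction

Stampacchia's theorem [1] solves a coercive variational inequality on a closed convex set for every right-hand side $f$. Verma [2] studied a two-step system of such inequalities, and Moudafi [3] carried it over to uniformly $r$-prox-regular sets. Petrot [4, Theorem 3.4] stated an existence and convergence theorem for this system when the mapping $T$ is a Lipschitz perturbation of a strongly monotone Lipschitz mapping. Similar projection methods have since been applied to larger systems; see, for example, [5, 6].

The contraction argument of [4] reaches only a bounded set of right-hand sides. After a necessary correction (Remark 3.1), it requires $T$ to be strongly monotone, with some modulus $\gamma$, and $\sup_C\|Tx-f\|<\gamma r$ on the constraint set $C$. The same condition appears in the stability theory of sweeping processes [7, Theorem 2], and it forces $\operatorname{diam}C<2r$. Topological methods treat every $f$, but need a sufficiently regular compact set with nonzero Euler characteristic [8, 9]. Variational principles treat general sets [10, 11], but need $T$ to be a gradient. Their extension in [12] assumes a triangle inequality, which for the bifunction used below again amounts to having a potential. Some restriction is unavoidable: on a circle, a strongly monotone linear mapping can have a whole disc of right-hand sides with no solution.

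Our purpose is to show that, for compact sets in $\mathbb R^n$, the circle is essentially the worst case. We drop prox-regularity, monotonicity, and the restrictions on the step sizes, and we estimate the set of $f$ for which the conclusions of [4, Theorem 3.4] fail. For compact $C\subset\mathbb R^n$ and Lipschitz $T$, existence fails on a fraction $O(R^{-2})$ of a ball of radius $R$ (Theorem 3.5), and convergence of the projection method fails on a fraction $O(R^{-1})$ (Theorem 4.4). The main result, Theorem 3.4, is a Hilbert space form of the first estimate, under a bound on the circulation of $T$. Theorem 3.6 treats the mappings of [4] on arbitrary closed subsets of $\mathbb R^n$. Theorems 4.2 and 4.3 give bounds that circles attain exactly.

We know of no earlier estimates of this kind for nongradient mappings on general sets. They concern the measure of a set of right-hand sides, so they do not replace the corrected theorem of [4] as a test for one prescribed $f$.

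## 2. Preliminaries

Throughout, $\mathcal H$ is a real separable Hilbert space and $C\subset\mathcal H$ is nonempty and closed. We write $\operatorname{co}A$ for the convex hull of $A$, and $|A|$ for the outer Lebesgue measure of $A\subset\mathbb R^n$. For a positive self-adjoint operator $Q$, put
$$[u,v]_Q=\big(\langle Qu,u\rangle\langle Qv,v\rangle-\langle Qu,v\rangle^2\big)^{1/2}.$$
Thus $[u,v]_I$ is the area of the parallelogram spanned by $u$ and $v$.

A mapping $T$ is *$\gamma$-strongly monotone*, where $\gamma>0$, if $\langle Tx-Ty,x-y\rangle\ge\gamma\|x-y\|^2$ on its domain. It is *monotone* if this holds with $\gamma=0$. By Kirszbraun's theorem, a Lipschitz mapping $C\to\mathcal H$ extends to $\mathcal H$ with the same constant. Unless stated otherwise, $T:\mathcal H\to\mathcal H$ is therefore taken to be $\mu$-Lipschitz, with $\mu>0$.

**Definition 2.1.** Let $\operatorname{proj}_C(u)$ be the set of points of $C$ nearest to $u$. The *proximal normal cone* $N_C^P(x)$ consists of those $z$ for which $x\in\operatorname{proj}_C(x+tz)$ for some $t>0$. The set $C$ is *uniformly $r$-prox-regular* if $\langle z,y-x\rangle\le\|z\|\,\|y-x\|^2/(2r)$ whenever $x,y\in C$ and $z\in N_C^P(x)$.

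We use two known facts; see [13] for the first and [10] for the second.

**Lemma 2.2.**

1. *A vector $z$ lies in $N_C^P(x)$ if and only if, for some $\sigma\ge0$, $\langle z,y-x\rangle\le\sigma\|y-x\|^2$ for all $y\in C$ near $x$.*
2. *The points $u$ with $\operatorname{proj}_C(u)\ne\emptyset$ are dense in $\mathcal H$.*

We shall pass to an equilibrium problem, in the sense of [14], and its usual gap function.

**Definition 2.3.** For $f,x,y\in\mathcal H$, let
$$\omega_f(x,y)=\int_0^1\langle T(x+t(y-x))-f,\;y-x\rangle\,dt=-\omega_f(y,x).$$
The *circulation* of $T$ around a triangle,
$$\Gamma(a,b,c)=\omega_f(a,b)+\omega_f(b,c)+\omega_f(c,a),$$
does not depend on $f$. For bounded $C$, the *gap* at $x\in C$ is
$$G_f(x)=\sup_{y\in C}\omega_f(y,x)=-\inf_{y\in C}\omega_f(x,y)\ge0.$$
We denote by $W$ the set of $f$ for which $G_f$ has a zero in $C$.

The gap is continuous in $(f,x)$, and is bounded on $C$ for each $f$.

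**Lemma 2.4.** *Let $C$ be bounded and $x,x',y\in C$.*

1. *$\langle f-Tx,y-x\rangle\le G_f(x)+\frac\mu2\|y-x\|^2$. In particular, $G_f(x)=0$ implies $f-Tx\in N_C^P(x)$.*
2. *$\langle f-f',x-x'\rangle\ge-G_f(x)-G_{f'}(x')$.*
3. *If $T=\nabla g+T_0$ with $T_0$ $\kappa$-Lipschitz, then $|\Gamma(a,b,c)|\le\kappa[b-a,c-a]_I$.*

*Proof.* Part (1) follows from
$$-G_f(x)\le\omega_f(x,y)\le\langle Tx-f,y-x\rangle+\tfrac\mu2\|y-x\|^2$$
and Lemma 2.2(1). For (2), add $G_f(x)\ge\omega_f(x',x)$ and $G_{f'}(x')\ge\omega_{f'}(x,x')$. For (3), note that a gradient has zero circulation. The component of $T_0$ along the plane of the triangle is a $\kappa$-Lipschitz planar field, so its curl has absolute value at most $2\kappa$ almost everywhere. Green's theorem gives the bound. □

The next lemma is proved by a Vitali selection. It is a quantitative relative of the fact that a monotone mapping has two-dimensional values only on a set of codimension two [15]. A different quantitative estimate, for singularities of convex functions, is given in [16].

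**Lemma 2.5.** *Let $Z\subset\mathbb R^2$, let $D\subset\mathbb R^2$ be a disc, and let $L>0$. Suppose that each $t\in Z$ is assigned a closed triangle $\Delta_t\subset D$ and a number $0<\varepsilon_t\le L|\Delta_t|$, such that for all $t,t'\in Z$,*
$$\langle t-t',z-z'\rangle\ge-\varepsilon_t-\varepsilon_{t'},\qquad z\in\Delta_t,\ z'\in\Delta_{t'}.\tag{2.1}$$
*Then $|Z|\le972L^2|D|$.*

*Proof.* Let $g_t$ be the centroid of $\Delta_t$, and put $V_t=\Delta_t-g_t$ and $\Delta_t'=g_t+\frac12V_t$. Split $Z$ into the classes
$$Z_j=\{t\in Z:2^{-j-1}L|D|<\varepsilon_t\le2^{-j}L|D|\},\qquad j\ge0.$$
For $j=0,1,\dots$ in turn, select a maximal family of points of $Z_j$ whose triangles $\Delta'_t$ are disjoint from each other and from those selected earlier. Each family is finite, since its triangles have areas bounded below.

For any $t'\in Z$, there is a selected $t$ such that $\varepsilon_{t'}\le2\varepsilon_t$ and $\Delta_t'\cap\Delta_{t'}'$ contains a point $z'$. Since $z'+\frac12V_t\subset\Delta_t$, (2.1) gives $\langle t'-t,v\rangle\le6\varepsilon_t$ for all $v\in V_t$. Thus $t'\in t+6\varepsilon_tV_t^\circ$, where $V_t^\circ$ is the polar of $V_t$.

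The product $|V_t|\,|V_t^\circ|$ is invariant under invertible linear maps, and the equilateral triangle shows that it equals $27/4$. Summing over the selected points, we obtain
$$|Z|\le\sum\frac{243\,\varepsilon_t^2}{|\Delta_t|}\le243L^2\sum|\Delta_t|=972L^2\sum|\Delta'_t|\le972L^2|D|.\qquad\square$$

## 3. System of Nonconvex Variational Inequalities without Prox-Regularity

Given $\rho,\eta>0$ and $f\in\mathcal H$, we seek $x^*,y^*\in C$ with
$$\begin{aligned}y^*-x^*-\rho(Ty^*-f)&\in N_C^P(x^*),\\ x^*-y^*-\eta(Tx^*-f)&\in N_C^P(y^*).\end{aligned}\tag{3.1}$$
This is the system of [3, 4] for the mapping $T-f$. If $f-Tx^*\in N_C^P(x^*)$, then $(x^*,x^*)$ is a solution. Hence **for $f\in W$, the system (3.1) is solvable for all $\rho,\eta>0$.** The method used in [3, 4] is
$$y_k\in\operatorname{proj}_C[x_k-\eta(Tx_k-f)],\qquad x_{k+1}\in\operatorname{proj}_C[y_k-\rho(Ty_k-f)].\tag{3.2}$$

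**Remark 3.1.** In [4, Theorem 3.4], $C$ is uniformly $r$-prox-regular and $T=T_1+T_2$, where $T_i$ is $\mu_i$-Lipschitz and $T_1$ is $\gamma$-strongly monotone. It is assumed that $\max\{\rho,\eta\}\operatorname{diam}T(C)<s<\xi$, for an explicit constant $\xi$, and that $\rho,\eta$ lie in an interval of numbers $\tau$ satisfying
$$\tau\mu_2+\sqrt{1-2\tau\gamma+\tau^2\mu_1^2}<1-s/r.\tag{3.3}$$
These hypotheses do not involve $f$, and they do not imply the asserted convergence of (3.2). In $\mathbb C\times\mathbb R$, take $f=0$, $\rho=\eta=1$, and
$$C=\{(z,t):|z|^2+t^2=1,\ t>0,\ |z|\le\tfrac1{10}\},\qquad T(z,t)=\big((1-\tfrac i2)z,\ t+1\big).$$
Only the points $(0,t)$ with $t\le0$ have several nearest points in $C$, so $C$ is uniformly $1$-prox-regular (see [17]). Here $\gamma=1$, $\mu_1^2=5/4$, $T_2=0$, and $\operatorname{diam}T(C)\le\sqrt5/10$. We may take $s=1/4<\xi=1-1/\sqrt5$, and the interval is $|\tau-4/5|<\sqrt{29}/10$. The hypotheses hold strictly, so they also hold for small $\mu_2>0$. However, each projection step replaces $z\neq0$ by $iz/(10|z|)$, and the iterates do not converge.

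The proof in [4] is valid if $\operatorname{diam}T(C)$ is replaced by $M=\sup_C\|Tx-f\|$. The left side of (3.3) is at least $1-\tau(\gamma-\mu_2)$, so the corrected hypotheses imply $M<(\gamma-\mu_2)r$. Then $T$ is $(\gamma-\mu_2)$-strongly monotone, $\operatorname{diam}C<2r$, and $f$ is confined to a bounded set.

We return to (3.2) in Section 4. For existence we use another iteration.

**Algorithm 3.2.** Let $C$ be compact and $x_0\in C$. For $k\ge0$, choose any
$$x_{k+1}\in\operatorname*{argmin}_{y\in C}\omega_f(x_k,y).$$

Like a projection onto $C$, each step is a global minimization. If $T=\gamma I+K$ with $\gamma>0$ and $K$ linear and skew-adjoint, each step is exactly a projection step of (3.2) with step size $1/\gamma$. For affine $T$, the iteration is a form of the symmetrized Newton method [18].

Let $\mathbb P$ be a Gaussian measure on $\mathcal H$ with mean $m$ and injective covariance $Q$. For bounded $C$, put
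$$w^2=\int\sup_{x,y\in C}\langle f-m,x-y\rangle^2\,d\mathbb P(f)\le(\operatorname{tr}Q)(\operatorname{diam}C)^2.$$
Our hypothesis is that, for some $\beta\ge0$,
$$|\Gamma(a,b,c)|\le\beta\,[b-a,c-a]_Q\qquad\text{for all }a,b,c\in C.\tag{3.4}$$

**Remark 3.3.** By Lemma 2.4(3), every Lipschitz mapping on $\mathbb R^n$ satisfies (3.4) for some $\beta$. In any dimension, (3.4) holds if $T=\nabla g+Q^{1/2}T_0Q^{1/2}$ with $T_0$ $\beta$-Lipschitz. Indeed, $\Gamma(a,b,c)$ is then the circulation of $T_0$ around the triangle with vertices $Q^{1/2}a$, $Q^{1/2}b$, $Q^{1/2}c$.

**Theorem 3.4.** *Let $C$ be a nonempty bounded closed subset of $\mathcal H$, and let $T:\mathcal H\to\mathcal H$ be a Lipschitz mapping satisfying (3.4). For each $q\in(0,1)$ there is a Borel set $X\subset\mathcal H$ with*
$$\mathbb P(X)\le c_0\,\frac{\beta^2w^2}{q^2},\qquad c_0=1.2\cdot10^6,\tag{3.5}$$
*such that the following hold for all $f\notin X$ and all $\rho,\eta>0$.*

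(i) *We have $\inf_CG_f=0$, and $f$ is a limit of right-hand sides for which (3.1) is solvable.*

(ii) *If $C$ is weakly compact and $\omega_0(y,\cdot)$ is weakly lower semicontinuous on $C$ for each $y\in C$, then $f\in W$, so (3.1) has a solution.*

(iii) *If $C$ is compact, then $G_f$ has exactly one zero $x^*$, and $(x^*,x^*)$ solves (3.1). Every sequence generated by Algorithm 3.2 converges strongly to $x^*$, and $G_f(x_k)\le q^kG_f(x_0)$.*

*Proof.* Call $(a,b,c)\in C^3$ an *obstruction* for $f$ if
$$q\max\{G_f(a),G_f(b),G_f(c)\}<|\Gamma(a,b,c)|.$$
Let $X_q$ be the open set of those $f$ that have an obstruction.

*Step 1: existence when $f\notin X_q$.* Fix $\varepsilon>0$, and choose a sequence in $C$ with $\omega_f(x_k,x_{k+1})\le-G_k+\varepsilon$, where $G_k=G_f(x_k)$. Since $\omega_f(x_{k+1},x_{k-1})\le G_{k-1}$, we have
$$\Gamma(x_{k-1},x_k,x_{k+1})\le(-G_{k-1}+\varepsilon)+(-G_k+\varepsilon)+G_{k-1}=-G_k+2\varepsilon.$$
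This triple is not an obstruction, so
$$G_k\le2\varepsilon+q\max\{G_{k-1},G_k,G_{k+1}\},\qquad k\ge1.\tag{3.6}$$
The sequence $(G_k)$ is bounded, and hence $(1-q)\limsup G_k\le2\varepsilon$. Thus $\inf_CG_f=0$.

Under the assumptions of (ii), $G_f$ is a supremum of weakly lower semicontinuous functions, so it attains its infimum. This proves (ii), whose assumptions hold in particular when $C$ is compact.

To finish (i), take $x\in C$ with $G_f(x)\le\varepsilon$ and put $u=x+(f-Tx)/(2\mu)$. By Lemma 2.4(1),
$$\|y-u\|^2-\|x-u\|^2\ge\tfrac12\|y-x\|^2-\varepsilon/\mu,\qquad y\in C.$$
By Lemma 2.2(2), there are $u_j\to u$ and $y_j\in\operatorname{proj}_C(u_j)$. Then $\limsup\|y_j-u\|\le\|x-u\|$, and so $\limsup\|y_j-x\|^2\le2\varepsilon/\mu$. The vectors $f_j=Ty_j+2\mu(u_j-y_j)$ satisfy $f_j-Ty_j\in N_C^P(y_j)$ and $\limsup\|f_j-f\|\le3\sqrt{2\mu\varepsilon}$. Since $\varepsilon$ is arbitrary, (i) follows.

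*Step 2: convergence.* Let $C$ be compact and $f\notin X_q$. The iterates of Algorithm 3.2 satisfy (3.6) with $\varepsilon=0$. Suppose that $G_k>qG_{k-1}$ for some $k\ge1$. Then $G_k>0$, and (3.6) forces $G_{k+1}\ge G_k/q>qG_k$. By induction, $G_{k+j}\ge q^{-j}G_k$ for all $j$, contradicting boundedness. Therefore $G_k\le q^kG_0$, and every cluster point of $(x_k)$ is a zero of $G_f$.

Uniqueness of the zero for almost every $f$ follows by the usual argument for monotone mappings. Let $(e_i)$ be an orthonormal eigenbasis of $Q$. Let $N_i$ be the $F_\sigma$ set of $f$ for which $\langle e_i,\cdot\rangle$ takes two different values on the zeros of $G_f$. By Lemma 2.4(2), these values are nondecreasing as $f$ moves in the direction $e_i$. Distinct points of $N_i$ on a line in this direction thus give disjoint nonempty open intervals, so there are only countably many such points. The $i$th coordinate of $f$ has a density and is independent of the others, whence $\mathbb P(N_i)=0$.

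Put $X=X_q\cup\bigcup_iN_i$ if $C$ is compact, and $X=X_q$ otherwise. Then (i)–(iii) hold, and it remains to estimate $\mathbb P(X_q)$. If $\beta=0$, then $X_q$ is empty, so assume $\beta>0$.

*Step 3: reduction to the plane.* We use Gaussian rotation, as in the argument of Maurey and Pisier [19]. Let $\xi_1,\xi_2,\xi_3$ be independent centered Gaussian vectors with covariance $Q$. On $U=\{t\in\mathbb R^2:\|t\|<1/2\}$, set
$$h(t)=\sqrt{1-\|t\|^2},\qquad\vartheta(t)=(t_1,t_2,h(t)),\qquad f(t)=m+\sum_{i=1}^3\vartheta_i(t)\xi_i.$$
Each $f(t)$ has law $\mathbb P$. Fix $o\in C$ and put
$$Y(x)=\big(\langle\xi_i,x-o\rangle\big)_{i=1}^3,\qquad\Lambda=\sup_{x\in C}\|Y(x)\|.$$
Then $\mathbb E\Lambda^2\le3w^2$.

On $U$ we have $\|D\vartheta\|=h^{-1}\le2$ and $\|D^2h\|=h^{-3}\le2$. Hence, for $x\in C$, the function
$$p_x(t)=\langle f(t)-m,x-o\rangle+\Lambda\|t\|^2=\langle\vartheta(t),Y(x)\rangle+\Lambda\|t\|^2$$
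is convex on $U$, and its gradient $z_t(x)=\nabla p_x(t)$ has norm at most $3\Lambda$. Convexity and Lemma 2.4(2) give
$$\begin{aligned}\langle t-t',z_t(x)-z_{t'}(x')\rangle&\ge p_x(t)-p_x(t')+p_{x'}(t')-p_{x'}(t)\\&=\langle f(t)-f(t'),x-x'\rangle\\&\ge-G_{f(t)}(x)-G_{f(t')}(x').\end{aligned}\tag{3.7}$$

Let $Z$ be the random set of $t\in U$ for which $f(t)$ has an obstruction $(a,b,c)$ with
$$\big|\det\big(z_t(b)-z_t(a),\,z_t(c)-z_t(a)\big)\big|>[b-a,c-a]_Q.\tag{3.8}$$
The condition $t\in Z$ is open in $(t,\xi_1,\xi_2,\xi_3)$, and hence measurable. For each $t\in Z$, choose such an obstruction and put
$$\Delta_t=\operatorname{co}\{z_t(a),z_t(b),z_t(c)\},\qquad\varepsilon_t=|\Gamma(a,b,c)|/q.$$
By (3.4) and (3.8), $0<\varepsilon_t\le(2\beta/q)|\Delta_t|$. By (3.7), inequality (2.1) holds at the vertices of the triangles, and hence at all their points. Lemma 2.5 yields
$$|Z|\le972\,(2\beta/q)^2\cdot9\pi\Lambda^2,\qquad\text{so}\qquad\mathbb E|Z|\le104976\,\pi\beta^2w^2/q^2.\tag{3.9}$$

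*Step 4: a lower bound for $\mathbb E|Z|$.* Fix $t\in U$, and complete $\vartheta(t)$ to an orthonormal basis of $\mathbb R^3$. The corresponding combinations $f(t)-m,\zeta_1,\zeta_2$ of the $\xi_i$ are independent, and each has the law of $\xi_1$. The derivatives $\partial_j\vartheta(t)$ are orthogonal to $\vartheta(t)$. Thus $(\partial_1f(t),\partial_2f(t))$ is obtained from $(\zeta_1,\zeta_2)$ by a $2\times2$ matrix whose determinant has absolute value $(1+\|\nabla h(t)\|^2)^{1/2}\ge1$.

Condition on a value $f(t)\in X_q$, and fix an obstruction $(a,b,c)$ for it. By (3.4), $[b-a,c-a]_Q>0$. We have
$$z_t(b)-z_t(a)=\big(\langle\partial_jf(t),b-a\rangle\big)_{j=1,2},$$
and likewise for $c$. The left side of (3.8) is therefore distributed as
$$(1+\|\nabla h(t)\|^2)^{1/2}\,[b-a,c-a]_Q\,|\det N|,$$
where $N$ is a $2\times2$ matrix with independent standard normal entries.

The characteristic function of $\det N$ is $(1+s^2)^{-1}$, so $|\det N|$ has the standard exponential law. Hence (3.8) holds with conditional probability at least $e^{-1}$. By Fubini's theorem,
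$$\mathbb E|Z|\ge\frac{\pi}{4e}\,\mathbb P(X_q).$$
Since $4e\cdot104976<c_0$, this and (3.9) prove (3.5). □

In finite dimensions, the Gaussian measure can be removed from the statement.

**Theorem 3.5.** *Let $C\subset\mathbb R^n$ be compact, and let $T=\nabla g+T_0$, where $\nabla g$ is Lipschitz and $T_0$ is $\kappa$-Lipschitz; $g=0$ is allowed. There is a constant $c_n\ge1$, depending only on $n$, such that for every ball $B$ of radius $R$,*
$$|B\setminus W|\le c_n\Big(\frac{\kappa\operatorname{diam}C}{R}\Big)^2|B|.\tag{3.10}$$
*Moreover, for $q\in(0,1)$, conclusion (iii) of Theorem 3.4 holds for all $f\in B$ outside a set of measure at most $q^{-2}$ times this bound.*

*Proof.* Let $m$ be the center of $B$ and $Q=R^2I$. By Lemma 2.4(3), we may take $\beta=\kappa/R^2$. Also $w^2\le nR^2(\operatorname{diam}C)^2$. On $B$, the density of $\mathbb P$ is at least $e^{-1/2}(2\pi R^2)^{-n/2}$. Theorem 3.4 gives the last assertion, and (3.10) follows as $q\uparrow1$. □

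For the mappings considered in [4], the set $C$ need not be bounded.

**Theorem 3.6.** *Let $C\subset\mathbb R^n$ be any nonempty closed set. Let $T=T_1+T_2$, where $T_i:C\to\mathbb R^n$ is $\mu_i$-Lipschitz and $T_1$ is $\gamma$-strongly monotone, with $\gamma\le\mu_1$. Put $\kappa=\sqrt{\mu_1^2-\gamma^2}+\mu_2$. In every ball $B$ centered at a point of $T(C)$, the system (3.1) is solvable, for all $\rho,\eta>0$, for every $f$ outside a set of measure at most $100c_n(\kappa/\gamma)^2|B|$.*

*Proof.* We may assume $\kappa\le\gamma/2$, since otherwise the bound exceeds $|B|$. Expanding the square shows that $T_1-\gamma I$ is $\sqrt{\mu_1^2-\gamma^2}$-Lipschitz. Hence $T-\gamma I$ has a $\kappa$-Lipschitz extension to $\mathbb R^n$, and the resulting extension of $T$ is $\gamma/2$-strongly monotone.

Let $B$ have radius $R$ and center $Tx_0$, where $x_0\in C$. Apply Theorem 3.5, with $g=\gamma\|\cdot\|^2/2$, to
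$$C'=\{x\in C:\|x-x_0\|\le5R/\gamma\}.$$
For $f\in B$ outside a set of the stated measure, the gap relative to $C'$ has a zero $x$. Then
$$0\ge\omega_f(x_0,x)\ge-R\|x-x_0\|+\tfrac\gamma4\|x-x_0\|^2,$$
so $\|x-x_0\|\le4R/\gamma$. Thus $C$ and $C'$ agree near $x$, and $f-Tx\in N_{C'}^P(x)=N_C^P(x)$. □

**Example 3.7.** Let $\mathcal H=\ell^2(J;\mathbb C)\oplus\mathcal H_0$, where $J$ is finite or countable and $\mathcal H_0$ may be trivial. Choose $r_j>0$ with $\sum r_j^2<\infty$, and $\gamma,\kappa>0$ with $\max\{\rho,\eta\}(\gamma+\kappa)\le1$. Put
$$C=\{(x,0):|x_j|=r_j\text{ for all }j\},\qquad T(x,x')=((\gamma+i\kappa)x,\ \gamma x').$$
Then $C$ is compact, and $T$ is linear and strongly monotone. We claim that **(3.1) has no solution if $|f_j|<\kappa r_j$ for some $j$.**

The $j$th component of a proximal normal at $x$ is a real multiple of $x_j$. For a solution $(x,y)$, the numbers
$$1-\rho(\gamma+i\kappa)+\rho f_j/y_j\qquad\text{and}\qquad1-\eta(\gamma+i\kappa)+\eta f_j/x_j$$
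are therefore real multiples of $x_j/y_j$ and $y_j/x_j$, respectively. Their product is then real. But each has positive real part and negative imaginary part, which is a contradiction.

Let $\mathbb P$ be centered, with the real and imaginary parts of all the $f_j$ independent, those of $f_j$ having variance $\sigma_j^2$. Then (3.1) is solvable with probability at most
$$\prod_j\mathbb P(|f_j|\ge\kappa r_j)=\exp\Big(-\frac{\kappa^2}2\sum_j\frac{r_j^2}{\sigma_j^2}\Big).\tag{3.11}$$

**Remark 3.8.** (i) For a single circle, $\beta=\kappa/\sigma_1^2$ and $w^2=8r_1^2\sigma_1^2$. The probability that there is no solution is thus at least $1-e^{-\beta^2w^2/16}$. Hence the dependence on $\beta w$ in (3.5) is optimal. For $n\ge2$, the cylinder $\{|f_1|<\kappa r_1\}$ shows that the exponent $2$ in (3.10) is optimal as well.

(ii) If $J$ is infinite and $r_j=\sigma_j$, then (3.11) vanishes, and it still vanishes after any dilation of $\mathbb P$. In infinite dimensions, a hypothesis such as (3.4) is therefore needed, even when $C$ is compact.

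## 4. Further Results

We now obtain the best constants in two cases, and then treat the projection method (3.2). All three proofs begin with the same reduction.

**Remark 4.1.** Let $C$ be compact and let $\Phi:\mathcal H\times C\times C\to\mathbb R$ be continuous. For nonempty compact $F\subset C$, consider the closed set
$$W_\Phi(F)=\{f:\text{some }x\in F\text{ satisfies }\Phi(f,x,y)\ge0\text{ for all }y\in F\}.$$
Take increasing finite sets $F_k\subset C$ with dense union. If $f\in W_\Phi(F_k)$ for infinitely many $k$, a cluster point of the corresponding points $x$ shows that $f\in W_\Phi(C)$. By Fatou's lemma, every Borel measure $\nu$ satisfies
$$\nu(\mathcal H\setminus W_\Phi(C))\le\liminf_k\nu(\mathcal H\setminus W_\Phi(F_k)).$$
For $\Phi(f,x,y)=\omega_f(x,y)$, we have $W_\Phi(C)=W$.

**Theorem 4.2.** *Let $C\subset\mathbb R^2$ be compact, and let $T:\mathbb R^2\to\mathbb R^2$ be Lipschitz with $|\operatorname{curl}T|\le2\kappa$ almost everywhere. Then*
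$$|\mathbb R^2\setminus W|\le\kappa^2|\operatorname{co}C|.$$
*For the circle of Example 3.7, the set of $f$ for which (3.1) has no solution has exactly this area.*

*Proof.* By Remark 4.1, we may assume that $C$ is finite. Given $f$, Kakutani's theorem provides $z\in\operatorname{co}C$ with
$$z\in\operatorname{co}\operatorname*{argmin}_{y\in C}\omega_f(z,y).$$
By Carathéodory's theorem, one of three cases occurs.

- The point $z$ is itself a minimizer. Then $G_f(z)=0$, so $f\in W$.
- It lies between two distinct minimizers $a,b$. Then $\omega_f(a,b)=\omega_f(z,b)-\omega_f(z,a)=0$, which confines $f$ to finitely many lines.
- It is an interior point of a triangle whose vertices are minimizers.

It remains to estimate the set of $f$ in the third case. For a nondegenerate triangle $\Delta$ with vertices $y_1,y_2,y_3\in C$, define a Lipschitz mapping $F_\Delta:\Delta\to\mathbb R^2$ by
$$\langle F_\Delta(z),y_i-y_1\rangle=\omega_0(z,y_i)-\omega_0(z,y_1),\qquad i=2,3.\tag{4.1}$$
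Let $E_\Delta$ be the Borel set of $z\in\operatorname{int}\Delta$ for which the three vertices minimize $\omega_{F_\Delta(z)}(z,\cdot)$ on $C$. Every $f$ in the third case belongs to $\bigcup_\Delta F_\Delta(E_\Delta)$.

Suppose $z\in E_\Delta\cap E_{\Delta'}$, and put $f=F_\Delta(z)$ and $f'=F_{\Delta'}(z)$. The function
$$y\mapsto\big[\omega_f(z,y)-\min_C\omega_f(z,\cdot)\big]-\big[\omega_{f'}(z,y)-\min_C\omega_{f'}(z,\cdot)\big]$$
is affine, with gradient $f'-f$. It is nonpositive at the vertices of $\Delta$ and nonnegative at those of $\Delta'$. It therefore vanishes near $z$, and $f=f'$. Consequently, we can make the sets $E_\Delta$ disjoint without changing the union of their images.

Let $z\in\operatorname{int}\Delta$ be a point at which the three functions $\omega_0(\cdot,y_i)$ are differentiable, as is the case almost everywhere. Put $v_i=y_i-z$. Then
$$\Gamma(z,z+u,y_i)=\langle Tz+\nabla_z\omega_0(z,y_i),u\rangle+o(\|u\|),$$
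while Green's theorem gives $|\Gamma(z,z+u,y_i)|\le\kappa|\det(u,v_i)|$. Hence
$$Tz+\nabla_z\omega_0(z,y_i)=k_iv_i^\perp,\qquad|k_i|\le\kappa,$$
where $\perp$ denotes rotation by a right angle. Differentiating (4.1) and taking determinants, we get
$$\det DF_\Delta(z)\,\det(y_2-y_1,y_3-y_1)=k_1k_2\det(v_1,v_2)+k_2k_3\det(v_2,v_3)+k_3k_1\det(v_3,v_1).$$
Since $z$ is interior to $\Delta$, the three determinants on the right have the same sign, and their sum is $\det(y_2-y_1,y_3-y_1)$. Thus $|\det DF_\Delta(z)|\le\kappa^2$. The area formula now gives
$$|\mathbb R^2\setminus W|\le\kappa^2\sum_\Delta|E_\Delta|\le\kappa^2|\operatorname{co}C|.$$

In Example 3.7 the curl is $2\kappa$, and there is no solution on a disc of area $\kappa^2\pi r_1^2$. This proves the last assertion. □

The next theorem covers, in particular, every affine mapping on $\mathbb R^n$.

**Theorem 4.3.** *Let $C\subset\mathcal H$ be compact, and let $T=\nabla g+K$, where $\nabla g$ is Lipschitz and $K$ is bounded, linear, and skew-adjoint. Let $\mathbb P$ be Gaussian with mean $m$ and injective covariance $Q$. Suppose that, for some $h\in\mathcal H$ and $d\ge0$,*
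$$K(C)\subset\{h+Q^{1/2}v:\|v\|\le d\}.$$
*Then*
$$\mathbb P(W)\ge e^{-d^2/2}.$$
*For every $d>0$, all $\rho,\eta>0$, and every dimension at least two, there are such data for which (3.1) is solvable with probability exactly $e^{-d^2/2}$.*

*Proof.* By Remark 4.1, we may assume that $C$ is finite, and the case of a single point is trivial. Choose a basis $e_1,\dots,e_n$ of $\operatorname{span}C$ with $\langle Qe_i,e_j\rangle=\delta_{ij}$, and let $\hat x\in\mathbb R^n$ be the coordinate vector of $x$. Under $\mathbb P$, the vector $u=(\langle f-m,e_i\rangle)_i$ has the standard Gaussian law $\nu$.

Put $s_x=(\langle Kx-h,e_i\rangle)_i$ for $x\in C$. Bessel's inequality gives $\|s_x\|\le d$. Also $s_x=L\hat x-b$, for a skew-symmetric matrix $L$ and a fixed vector $b$. With $\psi(x)=g(x)+\langle h-m,x\rangle$, we have
$$\omega_f(x,y)=\psi(y)-\psi(x)-\langle u-s_x,\hat y-\hat x\rangle.$$

Let $\varphi(v)=\max_{y\in C}(\langle v,\hat y\rangle-\psi(y))$, and let $U_x$ be the set of $v$ at which $x$ attains this maximum. The sets $U_x$ partition $\mathbb R^n$ up to null sets, and $G_f(x)=0$ exactly when $u\in U_x+s_x$. If $x\ne y$ are both zeros, then $\omega_f(x,y)=0$, which confines $u$ to a hyperplane. The translates $U_x+s_x$ therefore also overlap only in null sets.

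Define $s(v)=L\nabla\varphi(v)-b$, which equals $s_x$ almost everywhere on $U_x$. The Gaussian translation formula and Jensen's inequality give
$$\mathbb P(W)=\sum_{x\in C}\nu(U_x+s_x)=\int e^{-\langle v,s(v)\rangle-\|s(v)\|^2/2}\,d\nu\ge\exp\Big(-\int\langle v,s(v)\rangle\,d\nu-\frac{d^2}2\Big).$$
Since $\nu$ is centered and rotation invariant, and $\varphi$ is Lipschitz,
$$\int\langle v,s(v)\rangle\,d\nu=-\int\langle Lv,\nabla\varphi(v)\rangle\,d\nu=-\frac{d}{dt}\Big|_{t=0}\int\varphi(e^{tL}v)\,d\nu=0.$$
This proves the inequality. In Example 3.7 we may take $h=0$ and $d^2=\kappa^2\sum_jr_j^2/\sigma_j^2$, and then (3.11) gives equality. □

Finally, we give a version of the convergence assertion of [4] that holds for arbitrary step sizes.

**Theorem 4.4.** *Let $C\subset\mathbb R^n$ be compact, let $T:C\to\mathbb R^n$ be Lipschitz, and let $\rho,\eta>0$. Let $\theta_\rho,\theta_\eta$ be the Lipschitz constants of $I-\rho T$ and $I-\eta T$ on $C$. Choose a real number $\lambda<\min\{1/\rho,1/\eta\}$ such that $A=T-\lambda I$ is monotone on $C$ and*
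$$\tau:=\frac{4\theta_\rho\theta_\eta}{(1-\rho\lambda)(1-\eta\lambda)}<1;$$
*every sufficiently negative $\lambda$ qualifies. Suppose that $A(C)$ lies in a closed ball of radius $d$. Then there is a closed set $W_\lambda$ with the following properties.*

(i) *For every ball $B$ of radius $R>d$, we have $|B\cap W_\lambda|\ge(1-d/R)^n|B|$.*

(ii) *For each $f\in W_\lambda$, there is a solution $(x^*,x^*)$ of (3.1) to which every sequence $(x_k,y_k)$ generated by (3.2) from a point $x_0\in C$ converges. Moreover, $\|x_k-x^*\|\le\tau^k\|x_0-x^*\|$.*

*Proof.* Let $W_\lambda$ be the set of $f$ for which some $x^*\in C$ satisfies
$$\langle f-Tx^*,y-x^*\rangle\le\tfrac\lambda2\|y-x^*\|^2,\qquad y\in C.\tag{4.2}$$
By Lemma 2.2(1), $(x^*,x^*)$ then solves (3.1).

For (ii) we use the comparison familiar from iterative hard thresholding [20]. Let $x\in C$, $p=x-\eta(Tx-f)$, and $y\in\operatorname{proj}_C(p)$. From $\|y-p\|\le\|x^*-p\|$ and (4.2),
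$$\|y-x^*\|^2\le2\langle p-x^*,y-x^*\rangle\le2\theta_\eta\|x-x^*\|\,\|y-x^*\|+\eta\lambda\|y-x^*\|^2.$$
Thus $\|y-x^*\|\le2\theta_\eta(1-\eta\lambda)^{-1}\|x-x^*\|$. The same estimate holds with $\rho$ in place of $\eta$, and (ii) follows.

For (i), Remark 4.1 allows us to assume that $C$ is finite. Let $U_x$ be the set of $v$ for which $x$ maximizes $\langle v,y\rangle-\frac\lambda2\|y\|^2$ over $y\in C$. These sets partition $\mathbb R^n$ up to null sets, and (4.2) says that $f\in U_{x^*}+Ax^*$.

Suppose that $f$ lies in both $U_x+Ax$ and $U_y+Ay$, with $x\ne y$. Then
$$\langle f-Ax,y-x\rangle\le\tfrac\lambda2(\|y\|^2-\|x\|^2)\le\langle f-Ay,y-x\rangle.$$
Monotonicity of $A$ forces equality throughout, so $f$ lies in a hyperplane determined by $x$ and $y$. The translates $U_x+Ax$ thus overlap only in null sets.

Let $B$ have center $b$, and let the ball of radius $d$ containing $A(C)$ have center $h$. Let $B'$ be the open ball with center $b-h$ and radius $R-d$. Each set $(U_x\cap B')+Ax$ lies in $B\cap W_\lambda$, and hence
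$$|B\cap W_\lambda|\ge\sum_{x\in C}|U_x\cap B'|=|B'|=(1-d/R)^n|B|.\qquad\square$$

**Remark 4.5.** (i) If $T$ is monotone and $4\theta_\rho\theta_\eta<1$, we may take $\lambda=0$ and $d=\operatorname{diam}T(C)$. In this case the quantity used in [4] controls the proportion of right-hand sides for which convergence can fail.

(ii) The order $R^{-1}$ of that proportion cannot be improved. Take $C=\{e_1,-e_1\}\subset\mathbb R^n$, $T=I$, and $\rho<1<\eta$. On the slab $|f_1|<\min\{1/\rho-1,\,1-1/\eta\}$, the first step of (3.2) exchanges the two points and the second fixes them, so $x_{k+1}=-x_k$. Thus the projection method can fail on a fraction of order $R^{-1}$, whereas by Theorem 3.5, Algorithm 3.2 fails on a fraction $O(R^{-2})$.
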